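\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fun}{\mathcal{F}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Certifying the global minimum in concave sparse regression:\\ a $k^{3/2}$ threshold}
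\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties can select variables better than Lasso, but a descent algorithm gives no proof that its output is a global minimizer. We ask how many measurements such a proof requires for MCPS$^2$, the box-constrained concave estimator of Cerone, Fosson, Regruto and Salam. For a $k$-sparse vector in $\R^n$ and a Gaussian matrix, order $k\log n$ measurements suffice to find the global minimizer, while verifying the usual conditions for its optimality takes about $k^2$. We show that the answer lies strictly in between. A quadratic irrepresentable condition, checkable in polynomial time, certifies global optimality from order $k^{3/2}\sqrt{\log n}$ measurements when $\log n\leq k$, and makes a first-order semidefinite relaxation exact. Conversely, if $n$ exceeds a suitable power of $k$, every fixed order of the Lasserre hierarchy needs this many measurements, up to a constant. Under the bipartite planted clique conjecture, no polynomial-time certificate improves the exponent $3/2$.
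\end{abstract}

\section{Introduction}\label{sec:in}
A basic task in sparse learning and compressed sensing is to recover a $k$-sparse vector in $\R^n$ from $m<n$ linear measurements. Lasso \cite{tib} does so by convex optimization, and the optimality of its solution can be read off a subgradient equation. Concave penalties, such as the minimax concave penalty \cite{zha}, reduce the bias of Lasso and select the correct support under weaker hypotheses \cite{zz,lw}. In exchange, the test for optimality is lost.

Cerone, Fosson, Regruto and Salam \cite{cfrs} study the minimax concave penalty on a box, and call the resulting problem MCPS$^2$. They show that it has a local minimizer with the correct support under a relaxed irrepresentable condition. Since the problem is semi-algebraic, they propose the Lasserre hierarchy \cite{las} to reach the global minimum, implement its first order, and suggest raising the order to improve the results. They also leave open how to check whether the point returned by an iterative algorithm is the desired one.

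This leads to the question studied here: \emph{how many measurements are needed to prove, efficiently, that a point is the global minimizer of MCPS$^2$?}

Known guarantees of global optimality \cite{zz,lw,cfrs} assume sparse or restricted eigenvalue conditions. Gaussian matrices satisfy them when $m$ is of order $k\log n$, but such conditions are NP-hard to check \cite{df}. Their verifiable substitutes, such as coherence \cite{tro} and the conditions of \cite{jn}, need $m$ of order $k^2$ at least. For restricted isometry, there is strong evidence that this quadratic barrier is intrinsic \cite{wbp,dkwb}. Exactness results for conic relaxations are available for other costs, with a cardinality constraint and a ridge term or integer variables \cite{pwe,dong,dz}.

We prove that, for the Lasserre hierarchy with products of constraints, the answer is
$$m\asymp k^{3/2}\sqrt{\log n}.$$
Above this level the first order is exact, and the certificate can be checked without solving a semidefinite program (Theorems \ref{th:cert} and \ref{th:up}). Below it, if $n$ exceeds a power of $k$ that depends on the order, the relaxation underestimates the minimum by a multiple of $k$ (Theorem \ref{th:low}). This happens although the global minimizer has the correct support and is easy to compute. To our knowledge, the upper bound is the first polynomial-time certificate for this penalty below the quadratic barrier. The lower bound is unconditional and matches it, including the logarithm.

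The remaining sections proceed as follows. Sec.~\ref{sec:ps} defines the model and the relaxations. Sec.~\ref{sec:shor} shows that the plain Shor relaxation needs about $n/2$ measurements. Sec.~\ref{sec:up} contains the certificate and Sec.~\ref{sec:low} the lower bounds. Sec.~\ref{sec:con} concludes.

\section{Problem statement and background}\label{sec:ps}
We observe $y=A\xtrue+\eta$, where $A\in\R^{m,n}$ has columns $A_j$ and $\xtrue$ has support $S$, with $|S|=k\leq m<n$. The complement of $S$ is $\Sc$, and subscripts denote subvectors and column submatrices. After rescaling the box, the problem of \cite{cfrs} is
\begin{equation}\label{mcps}
\text{\bf MCPS}^2:\quad \fun^\star=\min_{x\in[-1,1]^n}\fun(x),\qquad
\fun(x)=\tfrac12\|y-Ax\|_2^2+\la\left(\|x\|_1-\tfrac12\|x\|_2^2\right).
\end{equation}
Our probabilistic statements refer to the following model.

\begin{assumption}\label{as:x}
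The constants $0<\la<\mu\leq1$ are fixed, and $\mu\leq|\xtrue_i|\leq1$ for $i\in S$.
\end{assumption}
\begin{assumption}\label{as:A}
$A$ has independent $\mathcal N(0,1/m)$ entries. The vectors $\xtrue$ and $\eta$ are deterministic, and $\|\eta\|_2\leq c_0\sqrt{m/\log n}$, where $c_0=c_0(\la,\mu)>0$ is small.
\end{assumption}

Limits are taken as $k\to\infty$, and w.h.p.\ means with probability tending to one. The letter $C$ denotes constants that depend only on the fixed parameters and may change from line to line. For standard bounds on Gaussian matrices, see \cite{fr}.

Writing $t_i$ for $|x_i|$ turns $\fun$ into a quadratic polynomial $\fun(x,t)$. Let
$$\cP=\Big\{(x,t):~|x_i|\leq t_i\leq1\text{ for all }i,~~\textstyle\sum_it_i\leq9k\Big\}.$$
Lemma \ref{le:id} gives a checkable condition under which the last inequality, which we call the cut, excludes no global minimizer. Any larger constant multiple of $k$ would serve equally well.

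\begin{definition}\label{def:las}{\bf Relaxation of order $q$.}
A pseudo-expectation of order $q\geq1$ is a linear functional $\pE$ on the polynomials in $(x,t)$ of degree at most $2q$ such that
$$\pE[1]=1,\qquad\pE[(t_i^2-x_i^2)f]=0,\qquad\pE[u_1\cdots u_ef^2]\geq0$$
for all polynomials $f$, all $e\geq0$ and all affine functions $u_1,\dots,u_e$ that are non-negative on $\cP$, whenever the degrees allow. We denote by $\fun_q$ the minimum of $\pE[\fun]$. The relaxation is exact if $\fun_q=\fun^\star$.
\end{definition}

By Farkas' lemma, it is enough to take the $u$'s among the $3n+1$ inequalities that define $\cP$. Hence $\fun_q$ is the value of a semidefinite program of size $n^{O(q)}$. This is the strong form of the Lasserre hierarchy, in which constraints may be multiplied, so our lower bound also covers the form without products. For $q=1$, it is the Shor relaxation with the reformulation-linearization inequalities \cite{ans}.

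\section{Shor relaxation without products}\label{sec:shor}
We first explain why products are included. By the \emph{plain Shor relaxation} we mean the minimization of $\pE[\fun]$ over normalized linear functionals on quadratic polynomials that are non-negative on squares, on the cut, and on every quadratic in a single pair $(x_i,t_i)$ that is non-negative on $\{t_i=|x_i|\leq1\}$. It dominates every first-order relaxation in $(x,t)$ whose constraints involve one coordinate at a time.

\begin{proposition}\label{pr:shor}
Let $\xmin$ be a global minimizer with support $S$, and let $0<|\xmin_i|<1$. If $A_i=A_{\Sc}v$ with $\|v\|_2<1$, then the plain Shor relaxation has value less than $\fun^\star$. Under Assumption \ref{as:A}, if $m\leq(\frac12-\varepsilon)(n-k)$ for a fixed $\varepsilon>0$, then w.h.p.\ such a $v$ exists for every $i\in S$.
\end{proposition}
\begin{proof}
Let $h_i=1$, $h_{\Sc}=-v$, and $h=0$ elsewhere, so that $Ah=0$. Take independent uniform signs $Z$ and $Z_j$, a small $s>0$, and $s_j=sv_j^2$. Put
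$$x=\xmin+\sqrt s\,Zh,\qquad t_S=|x_S|,\qquad t_j=s_j+Z_j\sqrt{s_j(1-s_j)}\quad(j\in\Sc).$$
Up to degree two, $(x_j,t_j)$ has the moments of $(X,|X|)$, where $X\in\{0,\pm1\}$ is symmetric and $\E X^2=s_j$. Thus the expectation is feasible, and
$\E\fun(x,t)=\fun^\star+\frac{\la s}{2}(\|v\|_2^2-1)<\fun^\star$.

For Gaussian $A$, the shortest $v$ has $\|v\|_2^2=A_i^\top(A_{\Sc}A_{\Sc}^\top)^{-1}A_i$. This is a ratio of independent $\chi^2$ variables with $m$ and $n-k-m+1$ degrees of freedom. It is less than one outside an event of probability exponentially small in $n$.
\end{proof}

This holds however small $k/n$ is. It does not conflict with the experiments of \cite{cfrs}, since an inexact relaxation may still reveal the support.

\section{Quadratic irrepresentable condition for MCPS$^2$}\label{sec:up}
\subsection{A certificate for the global minimum}
In this subsection, $A$ and $y$ are arbitrary, and $S$ is any set of $k$ indices such that $\Sigma:=A_S^\top A_S\succ\la I$. In practice, $S$ is the support of a point found by an algorithm. On vectors supported in $S$, the function $\fun$ is strongly convex. As in \cite{cfrs}, our candidate $\xmin$ is the minimizer of this restricted problem; here we keep the box constraint. Define
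$$\theta=\|A_{\Sc}^\top(y-A\xmin)\|_\infty,\qquad M=A_S^\dagger A_{\Sc},\qquad\Gamma=M^\top\Sigma(\Sigma-\la I)^{-1}M,$$
where $A_S^\dagger=\Sigma^{-1}A_S^\top$. The classical irrepresentable condition bounds the columns of $M$. We bound their inner products instead.

\begin{definition}{\bf Quadratic irrepresentable condition (QIRR).}
Let $\beta$ be the largest sum of the moduli of at most $9k$ entries in one row of $\Gamma$. We say that QIRR holds if $\theta\leq\la/4$ and $\beta<1/2$.
\end{definition}

We write $h=x-\xmin$, $w=x_{\Sc}$, $W=\sum_{j\in\Sc}t_j$ and $z=h_S+(\Sigma-\la I)^{-1}\Sigma Mw$.

\begin{lemma}\label{le:id}
Let $\theta\leq\la/4$. There is an affine function $u(x,t)$, non-negative when $|x_i|\leq t_i\leq1$ for all $i$, such that
\begin{equation}\label{id}
\begin{split}
\fun(x,t)-\fun(\xmin)={}&u+\frac\la2\sum_{j\in\Sc}(t_j-x_j^2)+\frac12\|(I-A_SA_S^\dagger)A_{\Sc}w\|_2^2\\
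&+\frac12z^\top(\Sigma-\la I)z+\frac\la2\Big(\frac W2-w^\top\Gamma w\Big).
\end{split}
\end{equation}
Moreover, every global minimizer has $\|x\|_1\leq9k$.
\end{lemma}
\begin{proof}
Let $u=u_S+u_{\Sc}$, where
\begin{align*}
u_S&=h_S^\top\left[A_S^\top(A\xmin-y)-\la\xmin_S\right]+\la\textstyle\sum_{i\in S}(t_i-|\xmin_i|),\\
u_{\Sc}&=w^\top A_{\Sc}^\top(A\xmin-y)+\la W/4 .
\end{align*}
First-order optimality of $\xmin$ gives $u_S\geq0$, and $\theta\leq\la/4$ gives $u_{\Sc}\geq0$. Expanding $\fun$,
\begin{equation}\label{id0}
\fun(x,t)-\fun(\xmin)=u+\frac\la2\sum_{j\in\Sc}(t_j-x_j^2)+\frac12\|Ah\|_2^2-\frac\la2\|h_S\|_2^2+\frac{\la W}4 .
\end{equation}
The decomposition $Ah=A_S(h_S+Mw)+(I-A_SA_S^\dagger)A_{\Sc}w$ is orthogonal. Completing the square,
$$\|A_S(h_S+Mw)\|_2^2-\la\|h_S\|_2^2=z^\top(\Sigma-\la I)z-\la w^\top\Gamma w,$$
which proves \eqref{id}. For $x$ in the box and $t=|x|$, we have $\|h_S\|_2^2\leq4k$. Hence \eqref{id0} is positive if $W>8k$.
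\end{proof}

\begin{theorem}\label{th:cert}
If QIRR holds, then $\xmin$ is the unique global minimizer of \eqref{mcps}. Furthermore, $\fun_q=\fun^\star$ for all $q\geq1$, and every optimal pseudo-expectation has $\pE[x]=\xmin$.
\end{theorem}
\begin{proof}
On $\cP$ we have $\|w\|_\infty\leq1$ and $\|w\|_1\leq9k$, hence $|(\Gamma w)_j|\leq\beta$. Therefore, all the affine factors in
\begin{align*}
2(\beta W-w^\top\Gamma w)&=\sum_{j\in\Sc}\Big[(t_j+x_j)\big(\beta-(\Gamma w)_j\big)+(t_j-x_j)\big(\beta+(\Gamma w)_j\big)\Big],\\
2(t_j-x_j^2)&=(t_j+x_j)(1-x_j)+(t_j-x_j)(1+x_j)
\end{align*}
are non-negative on $\cP$. By \eqref{id}, every pseudo-expectation satisfies
$$\pE[\fun]-\fun(\xmin)\geq\tfrac12\pE[z^\top(\Sigma-\la I)z]+\tfrac\la2(\tfrac12-\beta)\pE[W]\geq0 .$$
Equality forces $\pE[z]=0$ and $\pE[w]=0$, that is, $\pE[x]=\xmin$. By Lemma \ref{le:id}, evaluation at any global minimizer is a pseudo-expectation, and all the claims follow.
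\end{proof}

\begin{remark}
QIRR is checked by solving a convex problem in $k$ variables and sorting the rows of $\Gamma$. The number $\beta$ is a cumulative coherence in the sense of \cite{tro}, and entrywise bounds of this kind are also used in sparse PCA \cite{br}. The gain comes from \eqref{id}: only the projections of the columns onto the $k$-dimensional range of $A_S$ matter. For Gaussian $A$, their inner products have size $\sqrt k/m$, rather than $1/\sqrt m$.
\end{remark}

\subsection{Gaussian matrices}
From now on, $S$ is the support of $\xtrue$. Write $A_S=Q\Sigma^{1/2}$, with $Q^\top Q=I$, and let $G=\sqrt m\,Q^\top A_{\Sc}$. Then $G$ is a standard Gaussian matrix independent of $A_S$, and
\begin{equation}\label{gam}
\Gamma=\tfrac1m\,G^\top(\Sigma-\la I)^{-1}G .
\end{equation}
Let $\xo$ be supported on $S$, with $\xo_i=\si(\xtrue_i)(|\xtrue_i|-\la)/(1-\la)$. The gradient of $\fun$ at $\xo$ with respect to $x_S$ is
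\begin{equation}\label{grad}
g=A_S^\top(A\xo-y)+\la\left(\si(\xtrue_S)-\xo_S\right)=(\Sigma-I)(\xo_S-\xtrue_S)-A_S^\top\eta .
\end{equation}
The next lemma says that estimation is easy once $m$ is of order $k\log n$. Statements of this type are known \cite{zz,lw}; we include a proof for the box-constrained problem.

\begin{lemma}\label{le:gau}
Let Assumptions \ref{as:x} and \ref{as:A} hold, and let $m\geq C_0k\log n$, with $C_0=C_0(\la,\mu)$ large. Then w.h.p.
\begin{itemize}
\item[(a)] $\|\Sigma-I\|_2=o(1)$ and $\theta\leq\la/4$;
\item[(b)] $\si(\xmin)=\si(\xtrue)$ and $S=\{j:|A_j^\top y|>\mu/2\}$;
\item[(c)] $\xmin$ is the unique global minimizer;
\item[(d)] $\|g\|_2=o(\sqrt k)$, $\|\xo-\xmin\|_2=o(\sqrt k)$ and $\fun(\xo)=\fun^\star+o(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $c_0,C_0$ so that $\varepsilon:=2(c_0^2+1/C_0)^{1/2}\leq\min\{\la/4,(\mu-\la)/8\}$.

(a) The first claim holds because $k/m\to0$. If $x$ is in the box and $\fun(x)\leq\fun(\xtrue)$, then $\|y-Ax\|_2^2\leq\|\eta\|_2^2+k$. If this residual is also independent of $A_j$, then with probability at least $1-2n^{-2}$
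\begin{equation}\label{res}
|A_j^\top(y-Ax)|\leq2\sqrt{\log n/m}\,\|y-Ax\|_2\leq\varepsilon .
\end{equation}
Apply this to $\xmin$ and all $j\in\Sc$.

(b) For $i\in S$, let $x^{(i)}$ solve the restricted problem with $x_i$ fixed at $\xtrue_i$. Its residual does not involve $A_i$, so \eqref{res} holds with $j=i$. The restricted problem therefore has a subgradient at $x^{(i)}$ that is supported on $\{i\}$ and has norm at most $\varepsilon+\la(1-\mu)$. By strong convexity,
$$|\xmin_i-\xtrue_i|\leq\frac{\varepsilon+\la(1-\mu)}{1-\la-o(1)}<\mu .$$
The same Gaussian bound, applied to $y-A_j\xtrue_j$, gives $|A_j^\top y-\xtrue_j|\leq3\varepsilon+o(1)<\mu/2$ for all $j$.

(c) W.h.p., all submatrices of $G$ with at most $k$ columns have norm at most $C\sqrt{k\log n}$. Let $\|w\|_\infty\leq1$ and $\|w\|_1\leq9k$. Splitting $w$ into groups of $k$ entries of decreasing modulus gives
$$\|Gw\|_2\leq C\sqrt{k\log n}\,\big(\|w\|_2+\|w\|_1/\sqrt k\big)\leq4C\sqrt{k\log n\,\|w\|_1}.$$
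By \eqref{gam}, $w^\top\Gamma w\leq\|w\|_1/4$ if $C_0$ is large. Lemma \ref{le:id} now shows that every global minimizer has $w=0$ and $z=0$.

(d) Since $\E\|A_S^\top\eta\|_2^2\leq c_0^2k/\log n$, the first claim follows from \eqref{grad}. The other two follow by strong convexity.
\end{proof}

In particular, $\xmin$ can be computed by thresholding and convex minimization. Also, if a positive fraction of the $|\xtrue_i|$, $i\in S$, is bounded away from $1$, then Proposition \ref{pr:shor} applies to $\xmin$.

\begin{theorem}\label{th:up}
Under Assumptions \ref{as:x} and \ref{as:A}, there is $C_1=C_1(\la,\mu)$ such that, if
$$m\geq C_1\big(k^{3/2}\sqrt{\log n}+k\log n\big),$$
then w.h.p.\ QIRR holds. In particular, $\fun_1=\fun^\star$.
\end{theorem}
\begin{proof}
Lemma \ref{le:gau} bounds $\theta$ and $\|(\Sigma-\la I)^{-1}\|_2$. W.h.p., all columns satisfy $\|G_j\|_2^2\leq C(k+\log n)$. Given $A_S$ and $G_j$, the entry $\Gamma_{jj'}$ with $j'\neq j$ is a centered Gaussian with standard deviation at most $C\|G_j\|_2/m$. By a union bound,
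$$\beta\leq\frac Cm\Big(k+\log n+k\sqrt{(k+\log n)\log n}\Big)<\frac12 .\qedhere$$
\end{proof}

\section{Relaxations of higher order}\label{sec:low}
We now show that raising the order saves at most a constant factor. A better point than $\xmin$ would exist if a small multiple of $k$ columns in $\Sc$ could replace part of the contribution of many columns in $S$. No such columns exist, but we construct a pseudo-expectation that behaves as if they did.

The construction uses likelihood ratios of a planted model, as in pseudo-calibration \cite{bhk,pr}, but does not truncate them. Positivity is obtained by comparing a sampled kernel matrix with its integral operator, in the spirit of \cite{kg,bdd}.

\subsection{Construction and positivity}\label{sec:pe}
Fix an integer $D\geq2$ and $p\in(0,1)$. Let $1\leq b\leq k\leq N$ and $0<\gamma\leq1$, and put
$$\Delta=k\exp(k\gamma^4).$$
Let $V$ be the union of disjoint blocks $V_1,\dots,V_b$ of $N$ indices each. The random data are independent uniform vectors $\sigma_j\in\{\pm1\}^k$, $j\in V$. We write $\av{\cdot}$ for the average over $\xi\in\{0,1\}^k$ with independent entries of mean $p$. For $\alpha\subset\{1,\dots,k\}$ and $J\subset V$, define
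$$\xi^\alpha=\prod_{i\in\alpha}\xi_i,\qquad L_j=\prod_{i=1}^k\big(1+\gamma\sigma_{ij}(\xi_i-p)\big)\geq0,\qquad L_J=\prod_{j\in J}L_j .$$
Introduce indeterminates $\ell_j$, with $\ell^J=\prod_{j\in J}\ell_j$ and $\bar\ell_l=N^{-1}\sum_{j\in V_l}\ell_j$. On polynomials in $(\xi,\ell)$, with $\xi_i^2=\xi_i$, let $\Lambda$ be the linear functional such that
$$\Lambda[\xi^\alpha\ell^J]=\av{\xi^\alpha L_J},$$
and that vanishes on monomials with a repeated $\ell_j$. For a multilinear polynomial $P=\sum c_{\alpha,J}\xi^\alpha\ell^J$, let $\|P\|^2=\sum N^{|J|}c_{\alpha,J}^2$. We call $P$ \emph{admissible} if all its terms have $|\alpha|,|J|\leq D$.

\begin{lemma}\label{le:ker}
There is $C=C(D)$ such that, with $\delta=\Delta^CN^{-1/30}$, w.h.p.
\begin{itemize}
\item[(i)] $|\Lambda[\xi^\alpha\ell^J(1-\bar\ell_l)]|\leq\delta$ for all $l$, $|\alpha|\leq2D$ and $|J|\leq3D$;
\item[(ii)] $\Lambda[\ell^KP^2]\geq-\delta\|P\|^2$ for all $|K|\leq D$ and all admissible $P$.
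\end{itemize}
\end{lemma}
\begin{proof}
Below, $\|\cdot\|_{L^s}$ refers to the randomness of $\sigma$, and $s\geq2$ is a large constant depending on $D$.

\emph{Moments.} We have $0\leq\av{\xi^\alpha L_J}\leq\av{L_J}=\prod_i(1+Y_i)$, where
$$Y_i=\sum_{T\subset J,\,|T|\geq2}\gamma^{|T|}\av{(\xi_i-p)^{|T|}}\prod_{j\in T}\sigma_{ij}.$$
The $Y_i$ are independent and centered, with $1+Y_i\geq0$ and $|Y_i|\leq2^{|J|}\gamma^2$. Hoeffding's lemma gives $\E\av{L_J}^s\leq\exp(s^24^{|J|}k\gamma^4/2)$. Thus, for bounded $s$ and $|J|$,
\begin{equation}\label{mom}
\|\av{\xi^\alpha L_J}\|_{L^s}\leq\Delta^C .
\end{equation}
We also use a standard fact. A $U$-statistic $X$ of fixed order, with kernel $\psi$, in $\nu$ i.i.d.\ variables satisfies
\begin{equation}\label{ust}
\|X-\E X\|_{L^s}\leq C\|\psi\|_{L^s}/\sqrt\nu .
\end{equation}
Indeed, $X$ is an average of means of i.i.d.\ terms \cite[Sec.~5]{hoe}, and the Marcinkiewicz--Zygmund inequality applies to each mean.

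\emph{Bound for (i).} The quantity to be bounded is
$$\frac1N\sum_{j\in V_l\setminus J}\av{\xi^\alpha L_J(1-L_j)}+\frac{|J\cap V_l|}N\av{\xi^\alpha L_J}.$$
Given $\sigma_J$, the summands are i.i.d.\ and centered. By \eqref{mom} and \eqref{ust}, its $L^s$ norm is at most $\Delta^CN^{-1/2}$.

\emph{Bound for (ii).} Fix $K$. Monomials of $P$ that meet $K$ do not contribute, so we delete them. Let $\cI$ be the set of $D$-tuples of distinct elements of $V\setminus K$. Let $\mathcal A$ be the set of pairs $a=(\alpha,r)$ with $|\alpha|\leq D$ and $0\leq r\leq D$, so that $|\mathcal A|\leq\Delta^C$. Put $\phi_{a,I}=\xi^\alpha\ell_{I_1}\cdots\ell_{I_r}$. Spread each coefficient $c_{\alpha,J}$ evenly over the tuples that begin with the elements of $J$ in increasing order. This gives
$$P=|\cI|^{-1/2}\sum_{a,I}v_{a,I}\phi_{a,I},\qquad\|v\|_2^2\leq\sum(bN)^{|J|}c_{\alpha,J}^2\leq k^D\|P\|^2 .$$
Hence $\Lambda[\ell^KP^2]=v^\top Hv/|\cI|$, where $H_{(a,I),(a',I')}=\Lambda[\ell^K\phi_{a,I}\phi_{a',I'}]$.

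Equip $\mathcal A\times(\{\pm1\}^k)^D$ with the product of the counting measure and the uniform probability. For a point $\zeta$ of this space, let $\Phi_\zeta$ be $\xi^\alpha$ times the product of the factors $L$ built from its first $r$ sign vectors. The kernel $\cH(\zeta,\zeta')=\av{L_K\Phi_\zeta\Phi_{\zeta'}}$ is positive semidefinite, because $L_K\geq0$. If $I$ and $I'$ are disjoint, then
$$H_{(a,I),(a',I')}=\cH\big((a,\sigma_I),(a',\sigma_{I'})\big).$$
Let $\tau=N^{-1/12}$. Split the spectral expansion as $\cH=\cH_1+\cH_2$, where $\cH_1$ contains the eigenvalues larger than $\tau$. With $\rho(\zeta)^2=\int\cH(\zeta,\zeta')^2d\zeta'$, the expansion and the Cauchy--Schwarz inequality give
\begin{equation}\label{split}
|\cH_1(\zeta,\zeta')|\leq\rho(\zeta)\rho(\zeta')/\tau,\qquad\tr\,\cH_2^4\leq\tau^2\textstyle\int\rho^2,
\end{equation}
where the trace refers to the integral operator. Let $H_1\succeq0$ be the matrix of $\cH_1$ at all the points $(a,\sigma_I)$, and let $R=H-H_1$. By \eqref{mom} and Minkowski's inequality, $\rho(a,\sigma_I)^2$ and $\int\rho^2$ have $L^{4s}$ norm at most $\Delta^C$. So do all the entries of $H$. Therefore every entry of $R$ has $L^{4s}$ norm at most $\Delta^C/\tau$.

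Now $|\cI|^{-4}\tr R^4$ is an average over four tuples in $\cI$. Each term is a sum of $|\mathcal A|^4$ products of four entries, and has $L^s$ norm at most $\Delta^C\tau^{-4}$. The quadruples that are not pairwise disjoint form a fraction at most $C/N$. Given $\sigma_K$, the average over the others is a $U$-statistic of order $4D$ with mean $\tr\,\cH_2^4$. By \eqref{ust} and \eqref{split},
$$\big\||\cI|^{-4}\tr R^4\big\|_{L^s}\leq\Delta^C\big(\tau^2+\tau^{-4}N^{-1/2}\big)=2\Delta^CN^{-1/6}.$$
Consequently, $\|R\|_2/|\cI|$ has $L^s$ norm at most $\Delta^CN^{-1/24}$. Since $H_1\succeq0$, we have $\Lambda[\ell^KP^2]\geq-k^D\|P\|^2\|R\|_2/|\cI|$ for every admissible $P$.

\emph{Union bound.} Each of the random variables above exceeds $N^{1/120}$ times its $L^s$ bound with probability at most $N^{-s/120}$. The number of choices of $(l,\alpha,J)$ and $K$ is at most a power of $N$ that depends only on $D$. Taking $s$ large completes the proof, since $\frac1{24}-\frac1{120}=\frac1{30}$.
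\end{proof}

Let $\Omega=\{0,1\}^k\times V_1\times\dots\times V_b$, with points $(\xi,j_1,\dots,j_b)$. A function on $\Omega$ has \emph{degree at most $D$} if it is a sum of functions of at most $D$ of these $k+b$ coordinates. Let $\sU$ be the expectation with $\xi$ as above and independent uniform $j_l$. Define a formal average over the coordinate $j_l$ by
\begin{equation}\label{El}
\sE_l\varphi=\frac1N\sum_{j\in V_l}(\ell_j+1-\bar\ell_l)\varphi(j)=\bar\varphi+\frac1N\sum_{j\in V_l}(\varphi(j)-\bar\varphi)\ell_j,
\end{equation}
where $\bar\varphi$ is the mean of $\varphi$ on $V_l$. Its weights sum to one. Finally, let
$$\sT[f]=\Lambda[\sE_1\cdots\sE_bf],\qquad\pE=(1-k^{-2})\sT+k^{-2}\sU .$$
Clearly $\pE[1]=1$.

\begin{proposition}\label{pr:pos}
There is $C_2=C_2(D,p)$ such that, if $N\geq\Delta^{C_2}$, then w.h.p.\ $\pE[f^2]\geq0$ for all $f$ of degree at most $D$.
\end{proposition}
\begin{proof}
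We work on the event of Lemma \ref{le:ker}. For $B\subset\{1,\dots,b\}$, let
$$f_B=\prod_{l\in B}(\mathrm{Id}-\sE_l)\prod_{l\notin B}\sE_l\,f .$$
This vanishes if $|B|>D$. Otherwise, it is a function of $K=(j_l)_{l\in B}$ whose values are admissible polynomials. We have
\begin{equation}\label{es}
\sE_1\cdots\sE_b[f^2]=\sum_{|B|\leq D}N^{-|B|}\sum_Kf_B(K)^2\prod_{l\in B}(\ell_{j_l}+1-\bar\ell_l).
\end{equation}
Indeed, for real $\ell$ close to $(1,\dots,1)$, the weights in \eqref{El} are probabilities, and \eqref{es} is the orthogonality of the Hoeffding decomposition. Both sides are polynomials in $\ell$, so the identity holds formally.

By telescoping, the last product in \eqref{es} equals $\ell^K+\sum_{l\in B}(1-\bar\ell_l)P_l$. Here each $P_l$ has degree less than $D$, and the moduli of its coefficients sum to at most $3^D$. By the Cauchy--Schwarz inequality, the moduli of the coefficients of an admissible $P$ sum to at most
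$$\Big(\sum_{|\alpha|,|J|\leq D}N^{-|J|}\Big)^{1/2}\|P\|\leq(k+1)^D\|P\| .$$
We apply $\Lambda$ to \eqref{es}, using Lemma \ref{le:ker}(ii) for the term $\ell^K$ and Lemma \ref{le:ker}(i) for the others:
\begin{equation}\label{almost}
\sT[f^2]\geq-\Delta^C\delta\sum_{|B|\leq D}N^{-|B|}\sum_K\|f_B(K)\|^2 .
\end{equation}

By the second expression in \eqref{El}, $\|\sE_l\varphi\|^2=N^{-1}\sum_j\varphi(j)^2$. Thus $\sE_l$ is an isometry, and $\mathrm{Id}-\sE_l$ has norm at most $2$. On polynomials with at most one $\ell_j$ per block in each monomial, $\|\cdot\|$ is the Hilbert tensor product of the norms of the blocks. Writing $f=\sum_\alpha\xi^\alpha f_\alpha(j_1,\dots,j_b)$, we obtain
$$N^{-|B|}\sum_K\|f_B(K)\|^2\leq4^D\sum_\alpha\sU[f_\alpha^2]\leq\Delta^C\,\sU[f^2].$$
The last step changes basis from the orthonormal products of $(\xi_i-p)/\sqrt{p(1-p)}$ to the monomials $\xi^\alpha$. In degree at most $D$, this change has bounded entries and dimension at most $(k+1)^D$.

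There are at most $(k+1)^D$ sets $B$. So \eqref{almost} gives $\sT[f^2]\geq-\Delta^CN^{-1/30}\sU[f^2]$, which is at least $-k^{-2}\sU[f^2]$ if $C_2$ is large.
\end{proof}

\subsection{The gap}
\begin{theorem}\label{th:low}
Let Assumptions \ref{as:x} and \ref{as:A} hold. For every $q\geq1$ there are $c_*,C_*>0$, depending only on $q,\la,\mu$, such that, if
$$n\geq k^{C_*}\qquad\text{and}\qquad C_0k\log n\leq m\leq c_*k^{3/2}\sqrt{\log n},$$
then w.h.p.
$$\fun_q\leq\fun^\star-\frac{\la^2(\mu-\la)^2}{20}\,k .$$
\end{theorem}
\begin{proof}
By changing the signs of columns, we may assume $\xtrue\geq0$. Put
$$\kappa=\mu-\la,\quad p=\frac\la2,\quad b=\Big\lfloor\frac{\la^2\kappa^2k}{16}\Big\rfloor,\quad\gamma=\frac\kappa b\sqrt{\frac{\pi m}2},\quad N=\Big\lfloor\frac{n-k}b\Big\rfloor,\quad D=2q .$$
Choose the blocks inside $\Sc$, and let $\sigma_{ij}=\si(G_{ij})$. We have
$$k\gamma^4\leq Cm^2/k^3\leq Cc_*^2\log n .$$
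For small $c_*$, the two bounds on $m$ imply $\log n\leq k$, and hence $\gamma\leq1$. Also $N\geq\sqrt n$. By taking $c_*$ small and $C_*$ large, we can therefore make $N$ exceed any prescribed power of $\Delta$. In particular, Proposition \ref{pr:pos} applies.

\emph{Feasibility.} With $e_j$ denoting the coordinate vectors, map $\Omega$ to $\R^{2n}$ by
$$x_S=\xo_S-\kappa\xi,\qquad x_{\Sc}=w=e_{j_1}+\dots+e_{j_b},\qquad t=x .$$
Since $\kappa\leq\xo_i\leq1$ on $S$, the image lies in $\cP$ and satisfies $t_i^2=x_i^2$. An affine function that is non-negative on $\cP$ becomes a non-negative sum of functions of one coordinate. Subtracting from each of them its minimum, we write it as a non-negative constant plus non-negative functions of one coordinate. It is thus a sum of squares of functions of degree at most one. Hence each product $u_1\cdots u_ef^2$ in Definition \ref{def:las} becomes a sum of squares of functions of degree at most $2q$. So $\pE$ induces a pseudo-expectation of order $q$.

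\emph{Reduction to a planted model.} With $h=x-\xo$, the function $\Psi=\fun(x)-\fun(\xo)$ is
\begin{equation}\label{psi}
\Psi=\tfrac12\|Ah\|_2^2+g^\top h_S+w^\top A_{\Sc}^\top(A\xo-y)-\tfrac\la2\|h_S\|_2^2+\tfrac\la2b .
\end{equation}
Condition on an $A_S$ with $\|\Sigma-I\|_2=o(1)$ and $\|g\|_2=o(\sqrt k)$. Then $\|A\xo-y\|_2\leq\sqrt m$. The part of $\Psi$ that depends only on $\xi$ is $O(k)$, and $\sT$ gives its true mean. The remainder is a sum of $O(k^2)$ terms of the form $\xi^\alpha\varphi(A_{j_l})$ with $|\alpha|\leq1$, or $\varphi(A_{j_l},A_{j_{l'}})$ with $l\neq l'$. In each term, $\varphi$ has bounded fourth moment at independent Gaussian columns. In particular, $\sU[\Psi]=O(k^2)$ in probability. By Lemma \ref{le:ker}(i),
$$\sT[\varphi(A_{j_l},A_{j_{l'}})]=\frac1{N^2}\sum_{j\in V_l,\,j'\in V_{l'}}\varphi(A_j,A_{j'})\big(\av{L_jL_{j'}}+O(\delta)\big).$$
By \eqref{mom}, the average of $\varphi\av{L_jL_{j'}}$ has variance at most $\Delta^C/N$, because summands with no common index are independent. The terms with one column are treated in the same way. Therefore, w.h.p.,
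$$\pE[\Psi]=(1-k^{-2})\,\E'[\Psi]+o(k).$$
Here $\E'$ refers to the following model: draw $\xi$, and then draw $b$ independent columns, each with density $L_j$ with respect to the Gaussian law.

\emph{Value in the planted model.} The density changes only the signs of the entries of $G_j$, and gives them means $\gamma(\xi_i-p)$. Given $\xi$, each planted column thus has expected squared norm $1$ and mean
$$\gamma\sqrt{2/(\pi m)}\;Q(\xi-p\mathbf 1)=\tfrac\kappa b\,Q(\xi-p\mathbf 1).$$
It follows that $\E'[Ah\,|\,\xi]=\kappa(Q-A_S)\xi-\kappa pQ\mathbf 1$, and the conditional covariance of $Ah$ has trace at most $b$. Since $\|Q-A_S\|_2=o(1)$,
$$\E'\|Ah\|_2^2\leq\kappa^2p^2k+b+o(k).$$
The second term of \eqref{psi} is $o(k)$, the third has mean zero, and $\E'\|h_S\|_2^2=\kappa^2pk$. Hence
$$\E'[\Psi]\leq\tfrac12\kappa^2k(p^2-\la p)+b+o(k)\leq-\tfrac1{16}\la^2\kappa^2k+o(k).$$
The theorem follows from $\fun(\xo)=\fun^\star+o(k)$.
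\end{proof}

\begin{remark}
If $\eta=0$, then $\fun^\star\leq\la k/2$, so the relaxation loses a constant fraction of the optimal value. The feasibility argument applies to every separable inequality that holds on the image of $\Omega$. For instance, adding $\|x\|_2^2\leq2k$ does not help.
\end{remark}

\subsection{Arbitrary polynomial-time certificates}
The bipartite planted clique conjecture \cite[Conjecture 2.3]{bb} concerns a uniformly random bipartite graph whose parts have polynomially related sizes $k$ and $n'$. It states that no polynomial-time test detects a planted $a\times b$ biclique when $a=o(\sqrt k)$ and $b=o(\sqrt{n'})$. We allow algorithms real arithmetic and Gaussian sampling.

\begin{proposition}\label{pr:bpc}
Let $\xtrue_i=\frac12$ on $S$, $\la<\frac12$ and $\eta=0$. Let $n$ be polynomial in $k$, with $k^2=o(n)$ and $C_0k\log n\leq m=o(k^{3/2})$. Under the conjecture, no polynomial-time algorithm returns a lower bound on $\fun^\star$ that is valid for every input and is w.h.p.\ within $o(k)$ of $\fun^\star$ for Gaussian $A$.
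\end{proposition}
\begin{proof}
Let $\kappa=\frac12-\la$, and let $\Pi$ be the entrywise projection onto $[-\kappa,\kappa]$. Fix $\rho>0$ so small that, for $Z\sim\mathcal N(0,\rho^2)$,
$$6c:=\E\big[\la\,\Pi(Z)^2-(Z-\Pi(Z))^2\big]>0 .$$
Put $b=\lfloor ck\rfloor$ and $a=\lceil\pi\rho^2km/(2b^2)\rceil$. Then $a\to\infty$, $a=o(\sqrt k)$ and $b=o(\sqrt{n-k})$.

Let $\sigma$ be the $\pm1$ adjacency matrix of a $k\times(n-k)$ bipartite graph. Multiply its entries by independent moduli of standard Gaussians. Then multiply on the left by a uniformly random orthogonal matrix, and call the result $G$. Draw $A_S$, and the components of $A_{\Sc}$ orthogonal to its range, as in Assumption \ref{as:A}. Complete $A$ by setting $Q^\top A_{\Sc}=G/\sqrt m$, and let $y=A\xtrue$.

Without a planted biclique, $A$ is Gaussian. By Lemma \ref{le:gau}, the algorithm returns $\fun(\xo)-o(k)$ w.h.p.

With a planted biclique, let $w$ be the indicator of its columns, and let $v=Gw/\sqrt m$. The direction of $v$ is uniform and independent of $A_S$, and w.h.p.
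$$\|v\|_2^2=\big(\tfrac2\pi+o(1)\big)ab^2/m+O(kb/m)=(\rho^2+o(1))k .$$
Take $h_S=-\Pi(v)$ and $h_{\Sc}=w$. Then $\xo+h\in[0,1]^n$, so \eqref{psi} holds. W.h.p., its two linear terms are $o(k)$, and $\|Ah\|_2^2=\|v-\Pi(v)\|_2^2+b+o(k)$. By the law of large numbers, $\Psi\leq-3ck+b+o(k)$. The algorithm therefore returns at most $\fun(\xo)-2ck+o(k)$. Comparing its output with $\fun(\xo)-ck$ detects the biclique.
\end{proof}

\subsection{Discussion}
By \eqref{id} and \eqref{gam}, certification is tied to bounding the sparse singular values of the $k\times(n-k)$ matrix $G$. This is a sparse PCA problem with only $k$ samples, which explains the exponent $3/2$. The closest earlier lower bound is that of Potechin and Rajendran \cite{pr} for sparse PCA. It reaches polynomially large degrees, but loses a factor $n^\varepsilon$ and satisfies the sparsity constraint only approximately. Theorem \ref{th:low} is restricted to fixed order and wide matrices. In return, it loses only a constant, and the box, the cut and all their products are satisfied exactly.

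The exponent $C_*$ grows with $q$, and $c_*$ decreases with $q$ and as $\la\to0$. Thus, for $n$ equal to a given power of $k$, sufficiently high orders are covered only by the conditional Proposition \ref{pr:bpc}, and the limit $\la\to0$ is not covered.

\section{Conclusions}\label{sec:con}
For MCPS$^2$ with Gaussian matrices, finding the global minimizer and proving that it has been found have different costs. Order $k\log n$ measurements suffice for the first task. For wide matrices, the second takes order $k^{3/2}\sqrt{\log n}$ at every fixed order of the Lasserre hierarchy, and the quadratic irrepresentable condition attains this rate without semidefinite programming. The dependence of the threshold on the order and on a vanishing $\la$ remains open.

\end{document}
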